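\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}

\title[Model selection and multiplicative chaos]{Model selection in logistic regression and Gaussian multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the number of bins that penalized maximum likelihood selects among regular regressograms, when the regression function behaves like $\sqrt x$ at the origin. The fourth test function of Kwemou, Taupin and Tocquet (2015) is of this kind. For the penalty $\lambda D/n$, we prove that the selected number fluctuates on the scale $n^{1/4}$, and that its law given a vanishing fraction of the sample converges to a normalized Gaussian multiplicative chaos. As $\lambda$ goes from $1/2$ to infinity, the parameter of the chaos runs through the whole subcritical range. The unconditional limit is not Gaussian. We deduce the second order term of the oracle ratio of AIC, and show that no concave penalty, however calibrated, improves on it.
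\end{abstract}

\maketitle

\noindent{\bf AMS 2020 MSC}: Primary 62G08, 62G20, Secondary 62J12, 60G57, 60G70.

\section{Introduction}

Suppose that independent binary responses $Y_1,\dots,Y_n$ are observed at deterministic points $x_1,\dots,x_n$ of $[0,1]$, with
\begin{equation}\label{model}
\E(Y_i)=\pi_{f_0}(x_i)=\frac{\exp f_0(x_i)}{1+\exp f_0(x_i)}.
\end{equation}
A regular regressogram estimates $f_0$ by maximum likelihood among the functions that are constant on $D$ intervals of equal length. The number $D$ is usually chosen by adding a penalty to the negative log-likelihood.

Kwemou, Taupin and Tocquet (2015) prove an oracle inequality for such a choice. They then compare AIC, BIC and two penalties calibrated by the slope heuristics on four test functions, using the ratio $C^*$ of the Hellinger risk of the selected estimator to that of the oracle. Two of these functions lie outside every model: $\sin(\pi x)$, called Mod3, and $\sqrt x$, called Mod4. The second one is a borderline case. The integral of its squared derivative diverges logarithmically, so every dyadic scale between $1/D$ and $1$ contributes about equally to the bias. We ask how many bins penalized likelihood selects for such a function, and what this choice costs.

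Most results on the choice of a partition compare risks. Asymptotic optimality for regular histograms goes back to Stone (1985) and Hall (1990). For non asymptotic penalties and their calibration we refer to Birg\'e and Rozenholc (2006), Birg\'e and Massart (2007), Arlot and Massart (2009), Saumard and Navarro (2021) and the survey of Arlot (2019). Chen (2022) gives oracle inequalities for \eqref{model} with no boundedness assumption. The law of the selected parameter has received less attention. Hall and Marron (1987) show that a cross-validated kernel bandwidth is asymptotically normal. For nested trigonometric models, Maillard (2021) approximates the hold-out criterion by a convex function plus a time-changed Brownian motion. In our problem the criterion is much rougher. As a function of $D$, it is a parabola plus a white noise plus a logarithmically correlated field.

The exponential of such a field is the Gaussian multiplicative chaos of Kahane (1985). Subcritical chaos is known to describe the intermediate level sets of the planar free field (Biskup and Louidor, 2019). Its analogue on a tree governs the extremes of a two-speed branching Brownian motion with increasing variance (Bovier and Hartung, 2014). The same mechanism is at work below. To our knowledge it has not been observed in model selection.

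We obtain two kinds of results.

First, we find the limit law of the dimension selected with the penalty $\lambda D/n$, for each $\lambda>1/2$. Given a vanishing fraction of the responses, located near the origin, this law converges to a random singular measure. That measure is a normalized chaos whose parameter $\beta$ satisfies
$$\beta^2=\frac{18(2\lambda-1)}{18\lambda-5}.$$
We compute the first four cumulants of the unconditional limit and find that it is not Gaussian.

Second, we find the exact order and constant of $C^*-1$ for AIC. We prove that they are a lower bound for all concave penalties, including those that depend on the data. This covers the four penalties of Kwemou \textit{et al.} (2015).

The plan is the following. Section~\ref{S1} fixes the framework. The limit law is stated in Section~\ref{S2}, and the comparison with the oracle in Section~\ref{S3}. Section~\ref{S5} proves these results from four lemmas, which are established in Section~\ref{S6}.

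\section{Model and framework}\label{S1}

We consider Model \eqref{model} with the equispaced design $x_i=(i-1/2)/n$, and write $p=\pi_{f_0}$ and $v=p(1-p)$. Throughout the paper, $f_0$ is fixed and satisfies
\begin{equation}\tag{$\mathbf{A_1}$}\label{A1}
f_0(x)=F(\sqrt x),\quad\text{with } F\in C^2([0,1]) \text{ and } F'(0)\neq0.
\end{equation}
Mod4 is the case $F(y)=y$. The contrast is
$$\gamma_n(f)=\frac1n\sum_{i=1}^n\big\{\log(1+e^{f(x_i)})-Y_if(x_i)\big\}.$$
As in the simulations of Kwemou \textit{et al.} (2015), $D$ ranges over all integers with $1\le D\le n/\log n$. The partition $m_D$ consists of the bins $J=\{i: j/D\le x_i<(j+1)/D\}$, $0\le j<D$. Let $\hat p_J$ and $\bar p_J$ be the averages of $Y_i$ and of $p(x_i)$ over $J$. The regressogram $\hat f_D$ equals $\log(\hat p_J/(1-\hat p_J))$ on $J$, and $f_D$ is defined in the same way from $\bar p_J$. Infinite values are allowed, $\gamma_n(\hat f_D)$ being then defined by continuity. A penalty selects
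\begin{equation}\label{crit}
\hat D=\arg\min_D\big\{\gamma_n(\hat f_D)+\pen(D)\big\},
\end{equation}
the smallest minimizer being taken in case of a tie. We write $\hat D_\lambda$ when $\pen(D)=\lambda D/n$ for a fixed $\lambda>1/2$, and set $a=2\lambda-1$. AIC corresponds to $\lambda=a=1$.

We now define the centering and the scale of $\hat D_\lambda$. Set $g=f_0'\sqrt v$ and $w(y)=F'(y)^2v(y^2)/4$. The function $w$ is $C^1$ and $w_0=w(0)$ is positive, so that
\begin{equation}\label{g}
g(x)^2=\frac{w(\sqrt x)}x=w_0\Big(\frac1x+g_1(x)\Big),\qquad |g_1(x)|\le Cx^{-1/2},\quad |g_1'(x)|\le Cx^{-3/2}.
\end{equation}
Let $\sigma_j^2$ be the variance of the square root of a uniform variable on $[j,j+1]$. Since $48\sigma_j^2=(j+1)^{-1}+O((j+1)^{-2})$, we may define
$$c_F=\int_0^1g_1+\lim_{D\to\infty}\Big(48\sum_{j<D}\sigma_j^2-\log D\Big),\qquad B(y)=\frac{w_0n}{12y^2}(\log y+c_F).$$
The function $B$ will describe the bias. For large $n$, let $d$ be the largest critical point of $R(y)=ay+B(y)$, that is the largest root of $12ad^3=w_0n(2\log d+2c_F-1)$. Then $d\sim(w_0n\log n/(18a))^{1/3}$. Finally, set
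\begin{equation}\label{param}
\tau=\Big(\frac{(9a+4)\,w_0\,n}{486\,a^3}\Big)^{1/4},\qquad \beta=\Big(\frac{18a}{9a+4}\Big)^{1/2}\in(0,\sqrt2).
\end{equation}

\section{Limit law of the selected dimension}\label{S2}

\subsection{The chaos measure}
Let $X$ be the centered Gaussian generalized field on $\R$ with covariance
$$-\log|t-t'|+u(t)+u(t'),\qquad u(t)=\frac34+\int_0^1\log|t-y|\,dy.$$
This is the log-correlated field of the line, with its additive constant fixed by $\int_0^1X=0$. Let $X_\epsilon=X*\vartheta_\epsilon$, where $\vartheta_\epsilon=\epsilon^{-1}\vartheta(\cdot/\epsilon)$ and $\vartheta$ is a smooth even probability density with compact support.

We use the following classical facts (Kahane, 1985; Robert and Vargas, 2010; Berestycki, 2017; see the review of Rhodes and Vargas, 2014). For $0<\beta<\sqrt2$, the measures
$$M_\epsilon(dt)=\exp\big(\beta X_\epsilon(t)-\tfrac12\beta^2\E X_\epsilon(t)^2\big)\,dt$$
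converge as $\epsilon\to0$ to a random measure $M$, in the sense that $M_\epsilon(I)\to M(I)$ in $\mathbb L^1$ for every bounded interval $I$. Almost surely, $M$ has no atom, charges every nonempty open interval, and is carried by a set of Hausdorff dimension $1-\beta^2/2$.

\begin{defi}
We denote by $\G_\beta$ the random probability measure proportional to $e^{\beta^2u(t)-t^2/2}M(dt)$, and by $T_\beta$ a random variable with law $\E\,\G_\beta$.
\end{defi}

The normalizing constant is finite, since $\E M$ is the Lebesgue measure and $u$ grows logarithmically. Moreover $\E X_\epsilon(t)^2-2(u*\vartheta_\epsilon)(t)$ does not depend on $t$. Hence $\G_\beta$ is the weak limit, in probability, of the probability measures
\begin{equation}\label{gibbs}
\G_{\beta,\epsilon}(dt)\propto\exp\big(\beta X_\epsilon(t)-t^2/2\big)\,dt.
\end{equation}

\subsection{Convergence of the selected dimension}

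\begin{theo}\label{theo1}
Assume \eqref{A1}, fix $\lambda>1/2$, and let $d$, $\tau$ and $\beta$ be as in Section~\ref{S1}. Let $N=N_n$ be integers such that $N/n^{3/4}\to\infty$ and $N\le n^{9/10}$. Then, in the sense of finite dimensional distributions,
$$\bigg(\PP\Big(\frac{\hat D_\lambda-d}{\tau}\le t\ \Big|\ Y_1,\dots,Y_N\Big)\bigg)_{t\in\R}\ \longrightarrow\ \Big(\G_\beta\big((-\infty,t]\big)\Big)_{t\in\R}.$$
In particular, $(\hat D_\lambda-d)/\tau$ converges in distribution to $T_\beta$.
\end{theo}

The penalty constant thus sets the inverse temperature in \eqref{gibbs}. The parameter $\beta$ tends to $0$ as $\lambda$ decreases to $1/2$, and to the critical value $\sqrt2$ as $\lambda\to\infty$. The next proposition shows that the chaos remains visible after averaging. Moments of this kind were predicted with the replica method by Fyodorov and Le Doussal (2016).

\begin{prop}\label{moments}
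For $0<\beta<\sqrt2$, the first four cumulants of $T_\beta$ are
$$0,\qquad 1+\beta^2/2,\qquad 0,\qquad -\beta^2/2.$$
In particular $T_\beta$ is not Gaussian.
\end{prop}

For AIC and Mod4 we have $w_0=1/16$, hence $d\sim(n\log n/288)^{1/3}$, $\tau=(13n/7776)^{1/4}$ and $\beta^2=18/13$. The conditional limit is carried by a set of dimension $4/13$. The unconditional limit has variance $22/13$ and fourth cumulant $-9/13$.

The idea of the proof is that the log-likelihood has two random parts. One is a chi-square statistic. Since regular partitions are not nested, one third of its variance is renewed each time $D$ increases by one, and this gives the white noise. The other is the scalar product of the noise with $f_D-f_0$, a sawtooth function of frequency $D$. The sawtooth functions of frequencies $D$ and $D+k$ stay in phase on $[0,1/k]$ only. The covariance at lag $k$ is therefore governed by $\int_{1/d}^{1/k}g^2\approx w_0\log(d/k)$.

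\section{Comparison with the oracle}\label{S3}

Let $h^2(y,y')=\frac12[(\sqrt y-\sqrt{y'})^2+(\sqrt{1-y}-\sqrt{1-y'})^2]$ and
$$L_D=8\sum_{J\in m_D}\sum_{i\in J}h^2(p(x_i),\hat p_J).$$
This is $8n$ times the Hellinger loss of $\hat f_D$. The benchmark of Kwemou \textit{et al.} (2015) is
$$C^*(\hat D)=\frac{\E[L_{\hat D}]}{\E[\min_DL_D]}.$$

\begin{theo}\label{theo2}
Assume \eqref{A1} and define $d$ with $a=1$. Then AIC satisfies
$$C^*(\hat D_1)=1+\Big(\frac23+\frac4{3\sqrt{13}}+o(1)\Big)\sqrt{\frac{\log d}d}.$$
Moreover, let $\hat D$ be given by \eqref{crit}, where the penalty is concave on $[d/2,2d]$ and may depend on $n$, on $f_0$ and on the data. Then, uniformly over such penalties,
$$C^*(\hat D)\ge1+\Big(\frac23+\frac4{3\sqrt{13}}-o(1)\Big)\sqrt{\frac{\log d}d}.$$
\end{theo}

The excess is of order $n^{-1/6}(\log n)^{1/3}$. In the proof, the term $2/3$ is what the oracle gains by finding a partition with an unusually small chi-square statistic. The term $4/(3\sqrt{13})$ is what the likelihood loses by preferring an unusually large one.

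Linear penalties are concave. So is the other shape used by Kwemou \textit{et al.} (2015),
$$\frac Dn\Big[13+6\log(n/D)+8\sqrt{2+\log(n/D)}\Big],$$
since it has the form $(D/n)\phi(n/D)$ with $\phi$ concave. Hence no calibration of a positive constant in front of either shape improves on AIC at this order.

\begin{remark}
Theorem~\ref{theo1} requires a fixed $\lambda$. BIC corresponds formally to the critical value $\beta=\sqrt2$. We expect a critical chaos in that case, but do not prove it. Both theorems are asymptotic, and we make no claim for the sample sizes $n\le1000$ simulated by Kwemou \textit{et al.} (2015), at which only a few bins are useful.
\end{remark}

\section{Proofs}\label{S5}

\subsection{Notations and technical tools}
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $D$. We write $\bar\Phi$ for the standard normal tail and $\{y\}$ for the fractional part. Set
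$$\ell=\log d,\quad W=\{D:|D-d|\le d^{4/5}\},\quad t_D=\frac{D-d}\tau,\quad \Delta(D)=R(D)-R(d).$$
We have $w_0n\sim6ad^3/\ell$ and $R(d)\sim3ad/2$. The function $R$ is convex on $[d/\ell,\infty)$, and $R''(y)\sim3a/d$ uniformly for $|y-d|\le d^{4/5}$.

Let $\xi_i=(Y_i-p(x_i))/\sqrt{v(x_i)}$, $Z_J=|J|^{-1/2}\sum_{i\in J}\xi_i$, $\psi(y)=\{y\}-1/2$ and $x_*=d^{-9/10}$. The two random parts of the criterion are
$$Q_D=\sum_{J\in m_D}(Z_J^2-1),\qquad S_D=-\frac2d\sum_{i:\,x_i\ge x_*}g(x_i)\psi(Dx_i)\xi_i.$$
Put $G_D=2n(\gamma_n(f_0)-\gamma_n(\hat f_D))$, so that $\hat D_\lambda$ maximizes $G_D-(1+a)D$.

\begin{lem}\label{expansion}
There are a random variable $\Xi$ and an event $\Omega$ with $\PP(\Omega^c)\le n^{-2}$ on which the following holds. First, $\hat D_\lambda\in W$, and if $a=1$ then $L_D\ge R(d)+cd^{3/5}$ for all $D\notin W$. Second, uniformly in $D\in W$, we have $|Q_D|+|S_D|\le C\sqrt{d\ell}$ and
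\begin{align}
L_D&=D+B(D)+Q_D+O(\sqrt d/\ell),\label{expL}\\
G_D&=D-B(D)+Q_D+S_D+\Xi+O(\sqrt d/\ell).\label{expG}
\end{align}
\end{lem}

To handle the conditional law, fix $q\ge1$ and take $q$ copies of the sample that share $Y_1,\dots,Y_N$ and are otherwise independent. A superscript $r\le q$ indicates the copy. Set
$$\chi(y)=1-6\{y\}(1-\{y\})=\frac6{\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jy)}{j^2},\qquad \Sigma_\nu(k)=\frac1{w_0}\int_{x_*}^\nu g(x)^2\chi(kx)\,dx.$$
Let $\nu_{rr}=1$, and $\nu_{rr'}=N/n$ for $r\ne r'$. The sequences $\Sigma_{N/n}$ and $\Sigma_1-\Sigma_{N/n}$ are positive semidefinite. So there is a centered Gaussian family with
$$\Cov(H^r_D,H^{r'}_{D'})=\Sigma_{\nu_{rr'}}(D-D').$$
Let $\zeta^r$ and $\eta^r_D$ be independent standard normal variables, independent of $H$, and let $\kappa^2=w_0n/(3d^2)\sim2ad/\ell$. For two random vectors, $\dist$ denotes the uniform distance between their joint distribution functions.

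\begin{lem}\label{gauss}
Fix $(b_1,b_2)\ne(0,0)$ and set
$$\Gamma^r_D=b_1\big(\sqrt{4d/3}\,\zeta^r+\sqrt{2d/3}\,\eta^r_D\big)+b_2\kappa H^r_D.$$
Then $\dist\big((b_1Q^r_D+b_2S^r_D)_{r\le q,D\in W},\,(\Gamma^r_D)_{r\le q,D\in W}\big)\le n^{-c}$.
\end{lem}

Define $z$ by $\tau\bar\Phi(z)=1$, and put
$$\theta=\frac z{\sqrt{2d/3+\kappa^2\log\tau}},\qquad s=\theta\sqrt{2d/3},\qquad\beta_n=\theta\kappa.$$
Then $z^2=s^2+\beta_n^2\log\tau$ and $z^2\sim2\log\tau\sim3\ell/2$. From \eqref{param} we get, uniformly in $D\in W$,
\begin{equation}\label{scales}
\theta^2\sim\frac{9\ell}{(9a+4)d},\qquad\beta_n\to\beta,\qquad\frac{z^2}{s^2}\to1+\frac{9a}4,\qquad\theta\Delta(D)=(1+o(1))\frac{t_D^2}2.
\end{equation}
Let $\bar H^r$ be the average of $H^r_D$ over $\{D:0\le t_D<1\}$. Set
$$U^r_D=\beta_n(H^r_D-\bar H^r),\qquad V_D=\Var U^r_D,\qquad\tilde U^r_D=(U^r_D-V_D)/\sqrt{V_D}.$$

\begin{lem}\label{cov}
For $D,D'\in W$,
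$$\beta_n^{-2}\Cov(U^r_D,U^{r'}_{D'})=-\log\Big(|t_D-t_{D'}|\vee\frac1{\nu_{rr'}\tau}\Big)+u(t_D)+u(t_{D'})+O(1).$$
For each $\rho>0$, the remainder tends to $0$ uniformly on $|t_D-t_{D'}|\ge\rho$. For $(r,D)=(r',D')$ it tends uniformly to a constant $c_*$.
\end{lem}

We regard $U^r$, $V$ and $\tilde U^r$ as functions of $t$, constant on the cells $[t_D,t_{D+1})$, and define $\mu^r_n(dt)=\exp(U^r(t)-V(t)/2)\,dt$.

\begin{lem}\label{chaos}
Let $I$ be a compact interval, and let $\phi,\phi_1,\dots,\phi_q$ be nonnegative, bounded and piecewise continuous on $I$.
\begin{itemize}
\item[(i)] The largest $\mu^r_n$-mass of a cell meeting $I$ tends to $0$ in probability.
\item[(ii)] $\E\exp(-\sum_r\int_I\phi_r\,d\mu^r_n)\to\E\exp(-\sum_r\int_I\phi_r\,dM)$.
\item[(iii)] Let $\Psi$ be a $C^1$ function with $\Psi,\Psi'$ bounded and with mean $1$ under the standard normal law. Then $\int_I\phi\,(\Psi(\tilde U^r)-1)\,d\mu^r_n\to0$ in probability.
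\end{itemize}
\end{lem}

The four lemmas are proved in the Appendix.

\subsection{Proof of Theorem~\ref{theo1}}
Let $A_1,\dots,A_q$ be half-lines of the form $(-\infty,t]$, not necessarily distinct. The copies are conditionally independent given $Y_1,\dots,Y_N$. By the method of moments for bounded variables, it suffices to prove that
\begin{equation}\label{goal}
\PP\big(t_{\hat D^r_\lambda}\in A_r\text{ for all }r\le q\big)\to\E\prod_{r\le q}\G_\beta(A_r).
\end{equation}
We first study the Gaussian criterion
$$\Lambda^r_D=s\eta^r_D+U^r_D-\theta\Delta(D)-z^2,\qquad\Lambda^r(A)=\max\{\Lambda^r_D:D\in W,\ t_D\in A\}.$$
Set $\varpi(t)=\exp(\beta^2(u(t)+c_*/2)-t^2/2)$ and $M^*(A)=\int_A\varpi\,dM$. In the first two steps we omit $r$, fix $y\in\R$, and write
$$y_D=y+\theta\Delta(D),\qquad2k_D=V_D-\beta_n^2\log\tau,\qquad e_D=\PP(\Lambda_D>y\mid H).$$
Thus
\begin{equation}\label{eD}
e_D=\bar\Phi\Big(s+\frac{y_D-2k_D-\sqrt{V_D}\,\tilde U_D}s\Big),\qquad\E e_D=\bar\Phi\Big(\frac{z^2+y_D}{\sqrt{z^2+2k_D}}\Big).
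\end{equation}

\medskip\noindent$\bullet$ \emph{Bounded intervals.}
Let $A$ be a bounded interval. The estimates of this step are uniform over $t_D\in A$. By Lemma~\ref{cov} and \eqref{scales}, $k_D$ and $y_D$ are bounded, $V_D/s^2\to9a/4$, and $e^{k_D-y_D}=e^{-y}\varpi(t_D)+o(1)$. We use $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, together with $\tau=1/\bar\Phi(z)$ and $z^2-s^2=V_D-2k_D$. Uniformly for bounded $\tilde U_D$, the first formula in \eqref{eD} gives
\begin{equation}\label{ratio}
\frac{\tau e_D}{e^{U_D-V_D/2}}=e^{-y}\varpi(t_D)\Psi(\tilde U_D)+o(1),\qquad\Psi(x)=\sqrt{1+9a/4}\;e^{-9ax^2/8}.
\end{equation}
The second formula gives $\tau\E e_D=e^{-y}\varpi(t_D)+o(1)$.

Under the probability with density $e^{U_D-V_D/2}$, the variable $\tilde U_D$ is standard normal. So $\Psi(\tilde U_D)$ has mean $1$, while the left side of \eqref{ratio} has mean $\tau\E e_D$. By Scheff\'e's lemma, \eqref{ratio} holds in $\mathbb L^1$ of that probability. Summing over the $O(\tau)$ values of $D$, we obtain
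$$\E\sum_{t_D\in A}\Big|e_D-\tau^{-1}e^{-y}\varpi(t_D)\Psi(\tilde U_D)e^{U_D-V_D/2}\Big|\to0.$$
Parts (i) and (iii) of Lemma~\ref{chaos} now yield
\begin{equation}\label{intensity}
\max_{t_D\in A}e_D=o_\PP(1),\qquad\sum_{t_D\in A}e_D=e^{-y}\int_A\varpi\,d\mu_n+o_\PP(1).
\end{equation}

\medskip\noindent$\bullet$ \emph{Tails.}
By Lemma~\ref{cov}, $2k_D\le k'_D:=4\log(2+|t_D|)+C$ on $W$. Since $|t_D|\le Cd^{1/20}\ell^{1/4}$, we have $k'_D\le z^2$. If $|t_D|$ exceeds a constant depending on $y$, then $y_D\ge y+t_D^2/4\ge0$ and
$$\frac{z^2+y_D}{\sqrt{z^2+2k_D}}\ge\Big(z+\frac{y_D}z\Big)\Big(1-\frac{k'_D}{2z^2}\Big)\ge z+\frac{y_D-k'_D}{2z}\ge z+\frac{t_D^2}{10z}.$$
As $\bar\Phi(z+x/z)\le e^{-x}\bar\Phi(z)$ for $x\ge0$, this gives $\E e_D\le\tau^{-1}e^{-t_D^2/10}$. Therefore
\begin{equation}\label{tails}
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\big(\Lambda(\R\setminus[-K,K])>y\big)=0.
\end{equation}

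\medskip\noindent$\bullet$ \emph{Joint law of the maxima.}
Given $H$, the variables $\Lambda^r_D$ are independent. We apply \eqref{intensity} and Lemma~\ref{chaos}(ii) within $[-K,K]$, and then let $K\to\infty$ using \eqref{tails}. For all real $y_r,y'_r$, this gives
\begin{multline}\label{gumbel}
\PP\big(\Lambda^r(A_r)\le y_r,\ \Lambda^r(A_r^c)\le y'_r\text{ for all }r\big)\\
\to\E\exp\Big(-\sum_r\big[e^{-y_r}M^*(A_r)+e^{-y'_r}M^*(A_r^c)\big]\Big).
\end{multline}
In the limit, and given $M$, the variables $e^{-\Lambda^r(A_r)}$ and $e^{-\Lambda^r(A_r^c)}$ are thus independent and exponential. Their rates $M^*(A_r)$ and $M^*(A_r^c)$ are positive and finite. Hence the $q$ differences $\Lambda^r(A_r)-\Lambda^r(A_r^c)$ converge jointly in law. Their limits have no atom at $0$, and are all positive with probability $\E\prod_r\G_\beta(A_r)$.

\medskip\noindent$\bullet$ \emph{Return to the likelihood.}
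Let $\mathbf m\in\R^{2q}$ collect the maxima of $(Q^r_D+S^r_D-\Delta(D))/\sqrt d$ over $\{D\in W:t_D\in A_r\}$ and over $\{D\in W:t_D\notin A_r\}$. Define $\mathbf m'$ in the same way from $\Gamma^r_D$, with $b_1=b_2=1$. By Lemma~\ref{gauss}, $\dist(\mathbf m,\mathbf m')\le n^{-c}$.

With probability tending to one, $\mathbf m'$ lies in $(-\ell,\ell]^{2q}$. Cover this set by $O(\ell^{4q})$ disjoint half-open cubes of side $1/\ell$. The probabilities that the two vectors give to any one cube differ by at most $4^qn^{-c}$. So they can be coupled to fall in the same cube with probability tending to one.

The terms $\Xi^r$, $\zeta^r$ and $\bar H^r$ do not depend on $D$, and $\theta\sqrt d/\ell\to0$. By \eqref{expG}, under this coupling the difference between the two maxima of $\theta(G^r_D-(1+a)D)$ equals $\Lambda^r(A_r)-\Lambda^r(A_r^c)+o_\PP(1)$. Since $\PP(\hat D^r_\lambda\in W)\to1$, \eqref{goal} follows.\qed

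\subsection{Proof of Proposition~\ref{moments}}
Let $\langle\cdot\rangle$ denote the average over two independent points $t,t'$ with law $\G_{\beta,\epsilon}$, and let $l_\epsilon=\log|\cdot|*\vartheta_\epsilon*\vartheta_\epsilon$. The process $X_\epsilon$ is smooth, has stationary increments, and satisfies
$$\Cov\big(X'_\epsilon(t),X_\epsilon(t)-X_\epsilon(t')\big)=l'_\epsilon(t-t').$$
For fixed $\epsilon$, the variance of $X_\epsilon(t)$ grows logarithmically in $t$. By Jensen's inequality on $[0,1]$, the inverse of the normalizing constant in \eqref{gibbs} has moments of all orders. These two facts justify the integrations by parts and the differentiations below.

We integrate by parts in $t$, then with respect to the Gaussian law, and use that $l'_\epsilon$ is odd. For every integer $k\ge0$,
\begin{equation}\label{loop}
\E\langle t^{k+1}-kt^{k-1}\rangle=\beta\,\E\langle t^kX'_\epsilon(t)\rangle=\frac{\beta^2}2\E\Big\langle\frac{t^k-t'^k}{t-t'}\,(t-t')\,l'_\epsilon(t-t')\Big\rangle.
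\end{equation}
The function $y\,l'_\epsilon(y)=(y/\epsilon)\,l'_1(y/\epsilon)$ is bounded uniformly in $\epsilon$, and tends to $1$ uniformly outside any neighborhood of $0$. Induction over odd $k$ in \eqref{loop} shows that each moment of $\E\G_{\beta,\epsilon}$ is bounded uniformly in $\epsilon$. As $\G_\beta$ has no atom, we may let $\epsilon\to0$. With $b=\beta^2/2$ and $\varsigma=\E(\int t\,d\G_\beta)^2$, the cases $k=0,1,2,3$ give
$$\E T_\beta=0,\qquad\E T_\beta^2=1+b,\qquad\E T_\beta^3=0,\qquad\E T_\beta^4=(3+2b)(1+b)+b\varsigma.$$
To find $\varsigma$ we use what physicists call statistical tilt symmetry. Since $X_\epsilon$ is centered and has stationary increments,
$$\E\log\int e^{\beta X_\epsilon(t)-t^2/2+yt}\,dt-y^2/2$$
does not depend on $y$. Differentiating twice at $0$ gives $\E[\langle t^2\rangle-\langle t\rangle^2]=1$, so $\varsigma=b$. Hence $\E T_\beta^4=3+5b+3b^2=3(1+b)^2-b$.\qed

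\subsection{Proof of Theorem~\ref{theo2}}
Here $a=q=1$. Set $\omega=\sqrt{d\ell}$, $W_1=\{D:|D-d|\le d^{3/4}\ell\}$ and $\varphi(b)=\sqrt{b^2+9/4}$. By Lemma~\ref{expansion}, on $\Omega$,
\begin{equation}\label{outside}
L_D\ge R(d)+c\sqrt d\,\ell^2\quad\text{for all }D\notin W_1.
\end{equation}

\medskip\noindent$\bullet$ \emph{The oracle.}
Both $W_1$ and $\{D:|t_D|\le1\}$ have $d^{3/4+o(1)}$ elements. By Lemma~\ref{gauss} with $(b_1,b_2)=(-1,0)$, the maximum of $-Q_D$ over either set is
$$(1+o_\PP(1))\sqrt{2d/3}\,\sqrt{3\ell/2}=(1+o_\PP(1))\,\omega.$$
We have $\Delta\ge0$ on the first set and $\Delta=o(\omega)$ on the second. So \eqref{expL} and \eqref{outside} give
\begin{equation}\label{oracle}
\min_DL_D=R(d)-(1+o_\PP(1))\,\omega.
\end{equation}

\medskip\noindent$\bullet$ \emph{Two bounds on maxima.}
The variables $\sqrt d\,\zeta$ and $\kappa\bar H$ are $O_\PP(\sqrt d)$. For fixed $b$, Lemma~\ref{cov} shows that $b\sqrt{2d/3}\,\eta_D+\kappa(H_D-\bar H)$ has variance $(2b^2/3+3/2+o(1))d$, uniformly on $W_1$. A union bound and Lemma~\ref{gauss} yield
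\begin{equation}\label{upper}
\max_{D\in W_1}(bQ_D+S_D)\le(\varphi(b)+o_\PP(1))\,\omega.
\end{equation}

Next, cut the integers into blocks of $\lceil\tau\rceil$ consecutive values, one of which contains $\{D:0\le t_D<1\}$. Take $b_1=b_2=1$. By \eqref{intensity} and Lemma~\ref{chaos}(ii), $\Lambda([0,1))$ is bounded in probability. The maximum of $\Gamma_D$ over that block is therefore at least $z^2/\theta-O_\PP(\sqrt d)$, and $z^2/\theta\sim\varphi(1)\omega$.

Fix $\epsilon>0$. Since $\Var\Gamma_D\le Cd$, Gaussian concentration around the median shows that this maximum is at most $(\varphi(1)-\epsilon)\omega$ with probability at most $n^{-c}$, where $c$ depends on $\epsilon$. The same holds for every block, because $\Gamma$ is stationary. Only $O(\ell^2)$ blocks meet $W_1$ or are adjacent to one that does. By Lemma~\ref{gauss}, with probability tending to one, each of them contains a $D$ such that
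\begin{equation}\label{lower}
Q_D+S_D>(\varphi(1)-\epsilon)\,\omega.
\end{equation}

\medskip\noindent$\bullet$ \emph{Concave penalties.}
Suppose that $\hat D\in W_1$. Choose $D_-<\hat D<D_+$ satisfying \eqref{lower} in the two blocks adjacent to that of $\hat D$, and write $\hat D=\alpha D_-+(1-\alpha)D_+$. Since $\hat D$ maximizes $G_D-2n\pen(D)$ and the penalty is concave,
$$G_{\hat D}\ge\alpha G_{D_-}+(1-\alpha)G_{D_+}.$$
On $[D_-,D_+]$, the function $y-B(y)$ differs from an affine function by $O(\tau^2/d)=o(\omega)$. By \eqref{expG} it follows that $Q_{\hat D}+S_{\hat D}\ge(\varphi(1)-2\epsilon)\omega$. Subtracting this from \eqref{upper} gives
$$(b-1)Q_{\hat D}/\omega\le\varphi(b)-\varphi(1)+3\epsilon.$$
Taking $b=1\pm\sqrt\epsilon$, we obtain
\begin{equation}\label{Qhat}
Q_{\hat D}/\omega=\varphi'(1)+O(\sqrt\epsilon)=2/\sqrt{13}+O(\sqrt\epsilon).
\end{equation}
The events used have probability tending to one and do not depend on the penalty. Together with \eqref{expL} and \eqref{outside}, this proves that, uniformly over concave penalties,
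\begin{equation}\label{selected}
L_{\hat D}\ge R(d)+\big(2/\sqrt{13}-o_\PP(1)\big)\,\omega.
\end{equation}
For AIC, Theorem~\ref{theo1} gives $\PP(\hat D_1\in W_1)\to1$ and $\Delta(\hat D_1)=o_\PP(\omega)$. By \eqref{Qhat}, equality then holds in \eqref{selected}.

\medskip\noindent$\bullet$ \emph{Expectations.}
On $\Omega$, comparing $\hat D_1$ with $\lfloor d\rfloor$ in \eqref{expG} gives $\Delta(\hat D_1)\le C\omega$. Hence, on $\Omega$,
$$R(d)-C\omega\le\min_DL_D\le L_{\hat D_1}\le R(d)+C\omega.$$
The event $\Omega^c$ is negligible because $0\le L_D\le8n$. So \eqref{oracle}, \eqref{selected} and the equality for AIC also hold in expectation. Since $R(d)\sim3d/2$, the theorem follows.\qed

\section{Appendix}\label{S6}

\subsection{Proof of Lemma~\ref{expansion}}
The function $p$ is bounded away from $0$ and $1$. Let $\kl$ be the Kullback-Leibler divergence between Bernoulli laws. For $y$ in a compact subset of $(0,1)$ and $y'\in[0,1]$, both $8h^2(y,y')$ and $2\kl(y',y)$ lie between $c(y'-y)^2$ and $C(y'-y)^2$, and both are equal to
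\begin{equation}\label{taylor}
\frac{(y'-y)^2}{y(1-y)}+O(|y'-y|^3).
\end{equation}
Set $v_J=\bar p_J(1-\bar p_J)$, $Z^*_J=(|J|/v_J)^{1/2}(\hat p_J-\bar p_J)$, and
$$B_D=\sum_{J\in m_D}\sum_{i\in J}\frac{(p(x_i)-\bar p_J)^2}{v_J},\qquad S^*_D=2\sum_{i=1}^n(Y_i-p(x_i))(f_D-f_0)(x_i).$$
Inserting $\gamma_n(f_D)$ in the definition of $G_D$ gives
\begin{equation}\label{decomp}
G_D=2\sum_J|J|\kl(\hat p_J,\bar p_J)-2\sum_J\sum_{i\in J}\kl(p(x_i),\bar p_J)+S^*_D.
\end{equation}
On the bin $J$ of index $j$, the oscillation of $\sqrt x$ is at most $\delta_J=((j+1)D)^{-1/2}$, and that of $p$ is at most $C\delta_J$. By the inequalities of Hoeffding and Bernstein, each of the bounds
$$|Z_J|+|Z^*_J|\le C\sqrt\ell,\quad|Z^*_J-Z_J|\le C\delta_J\sqrt\ell,\quad|S^*_D|\le C\sqrt{B_D\ell},\quad|Q_D|\le C(\sqrt{D\ell}+\ell)$$
fails with probability at most $n^{-5}$. The same is true of $|S_D|\le C\sqrt{d\ell}$. We let $\Omega$ be the event on which these bounds, and the three further deviation bounds stated below, hold for all the $D$ and $J$ concerned. This involves $O(n^2)$ bounds in total.

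\medskip\noindent$\bullet$ \emph{The range $d/\ell\le D\le d\ell$.}
The quantity $\min_y\sum_{i\in J}(\sqrt{x_i}-y)^2$ differs by $O(\delta_J^2)$ from its integral version, which is $n\sigma_j^2/D^2$. Expanding $p$ in the variable $\sqrt x$ on each bin, and using $\sum_J|J|\delta_J^3\le CnD^{-5/2}$, we get
$$B_D=\frac n{12D^2}\sum_{j<D}48\sigma_j^2\,w\big(\sqrt{(j+1)/D}\big)+O(nD^{-5/2}+1).$$
Write $w=w_0+(w-w_0)$. By \eqref{g} and the expansion of $\sigma_j^2$, the last sum equals
$$48w_0\sum_{j<D}\sigma_j^2+\frac{w_0}D\sum_{j=1}^Dg_1(j/D)+O(D^{-1/2})=w_0(\log D+c_F)+O(D^{-1/2}).$$
On $\Omega$ we also have $\sum_J|J||\hat p_J-\bar p_J|^3\le C\ell^4$ and $\sum_J|Z_J^{*2}-Z_J^2|\le C\ell$. We now use \eqref{taylor}, \eqref{decomp} and Pythagoras' identity in each bin. They give
\begin{equation}\label{middle}
\begin{aligned}
L_D&=D+B(D)+Q_D+O(nD^{-5/2}+\ell^4),\\
G_D&=D-B(D)+Q_D+S^*_D+O(nD^{-5/2}+\ell^4).
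\end{aligned}
\end{equation}
On $W$ the remainders are $O(\sqrt d/\ell)$, which proves \eqref{expL}. On the whole range, $Q_D$, $S^*_D$ and the remainders are $O(\sqrt d\,\ell^2)$, whereas $\Delta(D)\ge cd^{3/5}$ outside $W$. So a $D$ of this range outside $W$ has a smaller value of $G_D-(1+a)D$ than $\lfloor d\rfloor$. When $a=1$, it also satisfies the stated lower bound on $L_D$.

\medskip\noindent$\bullet$ \emph{The other dimensions.}
Since $R(d)=O(d)$, it suffices to show that $L_D\ge cd\ell$ and $G_D-(1+a)D\le-cd\ell$.

Let $D<d/\ell$. As $F'(0)\ne0$, the first bin alone gives $B_D\ge cn/D^2\ge cd\ell$. We conclude from $L_D\ge cB_D$ and $G_D\le CD\ell-cB_D+C\sqrt{B_D\ell}$.

Let $D>d\ell$. The variables $2|J|\kl(\hat p_J,\bar p_J)$ are independent and at most $CZ_J^{*2}$, so their sub-exponential norms are bounded. We have $c\le\E Z_J^{*2}\le1$ and $|J|\ge\log n-1$. By \eqref{taylor}, their means are at most $1+o(1)$. Bernstein's inequality gives the two bounds
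$$2\sum_J|J|\kl(\hat p_J,\bar p_J)\le(1+a/2)D,\qquad\sum_JZ_J^{*2}\ge cD.$$
The last two terms of \eqref{decomp} add up to at most $-cB_D+C\sqrt{B_D\ell}\le C\ell$. Since $L_D\ge c\sum_JZ_J^{*2}$, both claims follow.

\medskip\noindent$\bullet$ \emph{Replacing $S^*_D$ by $S_D$.}
Let $D\in W$, $D_0=\lfloor d\rfloor$ and
$$\Xi=2\sum_{x_i<x_*}(Y_i-p(x_i))(f_{D_0}-f_0)(x_i).$$
Then $S^*_D-S_D-\Xi$ is a linear form in the $\xi_i$. We bound the sum of its squared coefficients.

For $x_i\ge x_*$, a Taylor expansion at the center of the bin gives
$$(f_D-f_0)(x_i)=-d^{-1}f_0'(x_i)\psi(Dx_i)+O\big(d^{-2}x_i^{-3/2}+d^{-6/5}x_i^{-1/2}\big).$$
For $x_i<x_*$, set $\bar y_j=\int_j^{j+1}\sqrt y\,dy$. An expansion at the origin in the variable $\sqrt x$ gives
$$f_D(x_i)=F(0)+F'(0)\,d^{-1/2}\,\bar y_{\lfloor Dx_i\rfloor}+O\big(x_*+d^{-1/5}\sqrt{x_*}\big).$$
In both cases the squared remainders sum to $O(d^{4/5})$.

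It remains to treat the points $x_i<x_*$ with $\lfloor Dx_i\rfloor\ne\lfloor D_0x_i\rfloor$. For such a point, $D_0x_i$ is within $2d^{-1/10}$ of a positive integer $j\le2d^{1/10}$, and the two integer parts are $j-1$ and $j$. There are $O(nd^{-11/10})$ such points for each $j$, and $\bar y_j-\bar y_{j-1}\le Cj^{-1/2}$. Their contribution is therefore $O(nd^{-21/10}\ell)=O(d^{9/10})$.

Hoeffding's inequality gives $|S^*_D-S_D-\Xi|\le Cd^{9/20}\sqrt\ell$. Hence \eqref{expG} follows from \eqref{middle}.\qed

\subsection{Proof of Lemma~\ref{gauss}}
We use three known results on centered random vectors of $\R^P$ whose coordinates have variances at least $c$.
\begin{itemize}
\item[(G1)] Consider a sum of $n'$ independent centered vectors. Suppose that the coordinates of the $i$th one have sub-exponential norm at most $\varrho_i\le\varrho$, with $\sum_i\varrho_i^2\le C$. Then the sum is within distance $C'(\varrho^2\log^7(Pn'))^{1/6}$ of the Gaussian vector with the same covariance. This is Proposition 2.1 of Chernozhukov \textit{et al.} (2017), applied to the summands multiplied by $\sqrt{n'}$, their constant $B_{n'}$ being a multiple of $\sqrt{n'}\varrho$.
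\item[(G2)] Two Gaussian vectors whose covariances differ entrywise by at most $\delta$ are within distance $C\sqrt\delta\log P$ (Chernozhukov \textit{et al.}, 2022, Proposition 2.1).
\item[(G3)] Adding $\delta>0$ to all coordinates of a Gaussian vector changes its distribution function by at most $C\delta\sqrt{\log P}$. This is Nazarov's inequality (Chernozhukov \textit{et al.}, 2017, Lemma A.1).
\end{itemize}

\medskip\noindent$\bullet$ \emph{Covariance of $Q$.}
Let $D\le D'$ belong to $W$ and $k=D'-D$. Write $I,I'$ for the intervals of the two partitions of $[0,1)$, and $|I|$ for the length. The fourth cumulants of the $\xi_i$ and the rounding of the bin sizes each contribute $O(d^2/n)$, so that
$$\Cov(Q_D,Q_{D'})=2DD'\sum_{I,I'}|I\cap I'|^2+o(1).$$
Each $I'$ contains at most one point $j/D$, which cuts it at the relative position $\{jD'/D\}$. With $\delta=\gcd(D,D')$, these positions run $\delta$ times through the multiples of $\delta/D$ in $[0,1)$. Hence
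$$DD'\sum_{I,I'}|I\cap I'|^2=D-\frac{2D}{D'}\sum_{j<D}\Big\{\frac{jD'}D\Big\}\Big(1-\Big\{\frac{jD'}D\Big\}\Big)=D-\frac{D^2-\delta^2}{3D'}.$$
If $k\ne0$ then $\delta\le k\le2d^{4/5}$. Thus $d^{-1}\Cov(Q_D,Q_{D'})=\frac43+\frac23\mathbf 1_{k=0}+O(d^{-1/5})$. The cross covariances involve only third moments, and
$$|\Cov(Q_D,S_{D'})|+|\Cov(Q_{D'},S_D)|\le\frac Cn\sum_i|g(x_i)|\le C.$$

\medskip\noindent$\bullet$ \emph{Covariance of $S$.}
Let $\nu=\nu_{rr'}$. The integrand below has supremum and total variation $O(d\ell)$, so
$$\kappa^{-2}\Cov(S^r_D,S^{r'}_{D'})=\frac{12}{w_0}\int_{x_*}^\nu g(x)^2\psi(Dx)\psi(D'x)\,dx+O(d\ell/n).$$
Let $[x,x+1/D)\subset[x_*,\nu]$ be an interval of the first partition. At its point $x+y/D$, the product of the two sawtooth functions is $\psi(y)\psi(y+kx+ky/D)$. We have
$$\int_0^1|\psi(y+kx+ky/D)-\psi(y+kx)|\,dy\le\frac{Ck}d,\qquad12\int_0^1\psi(y)\psi(y+kx)\,dy=\chi(kx).$$
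Since $\chi$ is Lipschitz, replacing $12\psi(D\,\cdot)\psi(D'\cdot)$ by $\chi(k\,\cdot)$ on this interval changes the integral by $O(d^{-2}x^{-2}+kd^{-2}x^{-1})$. The two incomplete intervals at the ends contribute $O(1/(dx_*))$. Summing these errors gives
$$\kappa^{-2}\Cov(S^r_D,S^{r'}_{D'})=\Sigma_\nu(k)+O(d^{-1/10}).$$

\medskip\noindent$\bullet$ \emph{Independent summands.}
Let $m=\lceil d^{1/4}\rceil$, so that $N/n<1/m$. Cut $[1/m,1)$ into the segments $[j/m^2,(j+1)/m^2)$, $m\le j<m^2$. Define $\check Q^r_D$ by keeping in $Q^r_D$ only the bins that lie within a single segment. This removes $O(d^{3/4})$ independent terms. So $(Q^r_D-\check Q^r_D)/\sqrt d$ has variance $O(d^{-1/4})$. By Bernstein's inequality it is $O(d^{-1/8}\sqrt\ell)$ for all $r$ and $D\in W$, outside an event of probability $n^{-2}$.

The vector $\big((b_1\check Q^r_D+b_2S^r_D)/\sqrt d\big)_{r,D}$ is a sum of independent centered vectors. There is one for each $i$ with $x_*\le x_i<1/m$, and one for each segment. The squared sub-exponential norms of their coordinates are at most
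$$\frac C{d^3x_i}\qquad\text{and}\qquad C\Big(\frac1{m^2}+\frac1{\ell j}\Big)$$
respectively. These numbers have a bounded sum, and their maximum is $O(1/m)$.

The variable $\check Q^r_D$ is independent of the other copies. By the two previous steps, the covariance of our vector thus differs entrywise by $O(d^{-1/10})$ from that of $\Gamma/\sqrt d$. The variances of the latter tend to $2b_1^2+9ab_2^2/5>0$. We apply (G1), then (G2), and finally (G3) to restore the removed bins.\qed

\subsection{Proof of Lemma~\ref{cov}}
Let $k=|D-D'|$ and $\nu=\nu_{rr'}$, so that $kx_*\le2d^{-1/10}$. The function $\chi$ has a bounded primitive, and $\chi(y)=1+O(y)$ near $0$. Hence there is a constant $c_0$ such that
$$\int_{x_*}^\nu\chi(kx)\frac{dx}x=\begin{cases}-\log(kx_*)+c_0+O\big(kx_*+1/(k\nu)\big)&\text{if }k\nu\ge1,\\ \log(\nu/x_*)+O(k\nu)&\text{if }k\nu<1.\end{cases}$$
The term $\int_{x_*}^\nu g_1(x)\chi(kx)\,dx$ is bounded. It tends to $0$ as $k\to\infty$, uniformly in the endpoints, as one sees by approximating $g_1$ in $\mathbb L^1$ by step functions. Therefore
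$$\Sigma_\nu(k)=c_0-\log(\tau x_*)-\log\Big(\frac k\tau\vee\frac1{\nu\tau}\Big)+O(1).$$
The assumption on $N$ gives $\nu\tau\to\infty$, so the remainder tends to $0$ uniformly for $k\ge\rho\tau$. For $k=0$ and $\nu=1$ it tends to $c_*=\int_0^1g_1-c_0$.

Subtracting $\bar H^r$ and $\bar H^{r'}$ removes the constant $c_0-\log(\tau x_*)$. The averages of the remainder over $0\le t_{D'}<1$ tend to $0$ uniformly in $D$. The averages of the logarithm are $u(t_D)-3/4+o(1)$, also uniformly. Since $\int_0^1\!\int_0^1\log|t-t'|\,dt\,dt'=-3/2$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{chaos}}
The moment bound below is classical. The comparison by interpolation is due to Kahane (1985), and was used to prove uniqueness of the chaos by Robert and Vargas (2010) and by Junnila and Saksman (2017). We give the arguments in the form needed here.

\medskip\noindent$\bullet$ \emph{A moment bound.}
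Let $l(\rho)=-\log(\rho\vee\tau^{-1})$. Let $U$ be any centered, piecewise continuous Gaussian process on $I$ such that
\begin{equation}\label{class}
\big|\Cov(U(t),U(t'))-b\,l(|t-t'|)\big|\le C,\qquad\text{with }0\le b\le b_0<2,
\end{equation}
and let $\mu(dt)=e^{U(t)-\Var U(t)/2}dt$. Choose $\alpha\in(0,1)$ such that $\alpha'=\alpha(1-b_0(1+\alpha)/2)$ is positive. We claim that for every interval $A\subset I$,
\begin{equation}\label{mom}
\E\mu(A)^{1+\alpha}\le C|A|^{1+\alpha'}.
\end{equation}
Let $A'\subset I$ be an interval of length $\rho$, and let $\bar U$ be the average of $U$ over $A'$. Both $\Var\bar U$ and $\Cov(U(t),\bar U)$, for $t\in A'$, equal $b\,l(\rho)+O(1)$. By H\"older's inequality,
$$\E\mu(A')^\alpha\le\big(\E[\mu(A')e^{-(1-\alpha)\bar U}]\big)^\alpha\big(\E e^{\alpha\bar U}\big)^{1-\alpha}\le C\rho^\alpha e^{-\alpha(1-\alpha)b\,l(\rho)/2}.$$
On the other hand, the Cameron-Martin formula gives
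$$\E\mu(A)^{1+\alpha}=\int_A\E\Big(\int_Ae^{\Cov(U(t),U(t'))}\mu(dt')\Big)^\alpha dt.$$
Split the inner integral according to $\rho_j/2<|t-t'|\le\rho_j$, where $\rho_j=2^{-j}|A|$. Since $x^\alpha$ is subadditive, the expectation is at most
$$C\sum_{j\ge0}\rho_j^\alpha e^{\alpha(1+\alpha)b\,l(\rho_j)/2}\le C\sum_{j\ge0}\rho_j^{\alpha'}\le C|A|^{\alpha'}.$$
This proves \eqref{mom}. By Lemma~\ref{cov}, each $U^r$ satisfies \eqref{class} on every compact interval. Summing \eqref{mom} over the cells gives (i).

Now let $\mu=\sum_r\phi_r\mu^r$, where each $\mu^r$ is built from a process satisfying \eqref{class}, with arbitrary dependence between the processes. Then $\mu$ still satisfies \eqref{mom}. Write $|\mu|$ for its total mass. For $\rho\le|I|$, divide $I$ into intervals $A$ of lengths between $\rho$ and $2\rho$. We have
$$\mu^{\otimes2}\{|t-t'|\le\rho\}\le3\sum_A\mu(A)^2\le3|\mu|^{1-\alpha}\sum_A\mu(A)^{1+\alpha}.$$
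Using \eqref{mom} and summing over dyadic scales, we deduce that
\begin{equation}\label{energy}
\E\Big[(1+|\mu|)e^{-|\mu|}\iint_{|t-t'|\le\rho}\big(1+\big|\log|t-t'|\big|\big)\,\mu(dt)\mu(dt')\Big]\le C\rho^{\alpha'/2}.
\end{equation}

\medskip\noindent$\bullet$ \emph{Proof of (ii).}
Take $X$ independent of $H$. For $y\in[0,1]$, the processes $\sqrt y\,U^r+\sqrt{1-y}\,\beta X_{1/\tau}$ satisfy \eqref{class}, uniformly in $y$ and $n$. Let $\mu^r_y$ be the associated measures, $\mu_y=\sum_r\phi_r\mu^r_y$, and
$$K_{rr'}(t,t')=\Cov(U^r(t),U^{r'}(t'))-\beta^2\Cov(X_{1/\tau}(t),X_{1/\tau}(t')).$$
Gaussian integration by parts gives
$$\frac d{dy}\E e^{-|\mu_y|}=\frac12\sum_{r,r'}\E\Big[e^{-|\mu_y|}\iint K_{rr'}(t,t')\phi_r(t)\phi_{r'}(t')\,\mu^r_y(dt)\mu^{r'}_y(dt')\Big].$$
By Lemma~\ref{cov}, $|K_{rr'}(t,t')|\le C(1+|\log|t-t'||)$, and $K_{rr'}\to0$ uniformly on $|t-t'|\ge\rho$. That region contributes $o(1)$, because $x^2e^{-x}$ is bounded on $\R_+$. By \eqref{energy}, its complement contributes at most $C\rho^{\alpha'/2}$. We integrate over $y$, let $n\to\infty$, and then let $\rho\to0$. Since $\mu^r_0=M_{1/\tau}$ converges to $M$, this proves (ii).

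\medskip\noindent$\bullet$ \emph{Proof of (iii).}
We omit $r$. Let $f$ be the bounded solution of Stein's equation $xf(x)-f'(x)=\Psi(x)-1$. Its derivative is bounded too. Put
$$\mu=\phi\,\mu_n,\qquad\mathcal A=\int_I(\Psi(\tilde U)-1)\,d\mu,\qquad\mathcal B=\mathcal Ae^{-|\mu|}.$$
These are $C^1$ functions of finitely many Gaussian variables. Let $\partial_t$ denote the derivative in the direction $\Cov(U(t),U(\cdot))$. Gaussian integration by parts gives
$$\E\big[e^{U(t)}(\Psi(\tilde U(t))-1)\,\mathcal B\big]=V(t)^{-1/2}\,\E\big[e^{U(t)}f(\tilde U(t))\,\partial_t\mathcal B\big].$$
Moreover,
$$|\partial_t\mathcal B|\le C(1+|\mu|)e^{-|\mu|}\int_I|\Cov(U(t),U(t'))|\,\mu(dt').$$
Multiply the identity by $\phi(t)e^{-V(t)/2}$ and integrate over $I$. By \eqref{energy} with $\rho=|I|$,
$$\E[\mathcal A^2e^{-|\mu|}]\le C(\log\tau)^{-1/2}\to0.$$
Since $\E|\mu|$ is bounded, $\mathcal A$ tends to $0$ in probability.\qed

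\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. \textit{J. SFdS} 160(3).

Arlot, S. and P. Massart (2009). Data-driven calibration of penalties for least-squares regression. \textit{J. Mach. Learn. Res.} 10.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \textit{Electron. Commun. Probab.} 22.

Birg\'e, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. \textit{Probab. Theory Related Fields} 138.

Birg\'e, L. and Y. Rozenholc (2006). How many bins should be put in a regular histogram. \textit{ESAIM Probab. Stat.} 10.

Biskup, M. and O. Louidor (2019). On intermediate level sets of two-dimensional discrete Gaussian free field. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55.

Bovier, A. and L. Hartung (2014). The extremal process of two-speed branching Brownian motion. \textit{Electron. J. Probab.} 19.

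Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \textit{Ann. Probab.} 45.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \textit{Ann. Statist.} 50.

Fyodorov, Y. V. and P. Le Doussal (2016). Moments of the position of the maximum for GUE characteristic polynomials and for log-correlated Gaussian processes. \textit{J. Stat. Phys.} 164.

Hall, P. (1990). Akaike's information criterion and Kullback-Leibler loss for histogram density estimation. \textit{Probab. Theory Related Fields} 85.

Hall, P. and J. S. Marron (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. \textit{Probab. Theory Related Fields} 74.

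Junnila, J. and E. Saksman (2017). Uniqueness of critical Gaussian chaos. \textit{Electron. J. Probab.} 22.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \textit{Ann. Sci. Math. Qu\'ebec} 9.

Kwemou, M., M.-L. Taupin and A.-S. Tocquet (2015). Model selection in logistic regression. arXiv:1508.07537.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Rhodes, R. and V. Vargas (2014). Gaussian multiplicative chaos and applications: a review. \textit{Probab. Surv.} 11.

Robert, R. and V. Vargas (2010). Gaussian multiplicative chaos revisited. \textit{Ann. Probab.} 38.

Saumard, A. and F. Navarro (2021). Finite sample improvement of Akaike's information criterion. \textit{IEEE Trans. Inform. Theory} 67.

Stone, C. J. (1985). An asymptotically optimal histogram selection rule. In \textit{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II. Wadsworth.
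\par}

\end{document}
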